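\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{hyp}{Hypothesis GM}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\wT}{\widehat\Theta}
\newcommand{\wO}{\widehat\Omega}
\newcommand{\base}{\textsc{base-cs}}

\begin{document}
\title{Ill-Conditioned Covariance Selection on a Given Graph:\\ Nearly Parametric Accuracy in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance selection estimates a $p\times p$ precision matrix whose zeros are prescribed by a graph. We give an estimator whose error and cost depend on the condition number only through its logarithm. The graph, which is arbitrary, and eigenvalue bounds with ratio $\kappa$ are given. The data need only satisfy a Hanson--Wright inequality. With $m$ free parameters and $n$ observations, $n$ at least polylogarithmic, the estimate is positive definite and has Kullback--Leibler loss $(m/n)\polylog(np\kappa)$ with high probability. It takes $O(np^2)+m^3\polylog(np\kappa)$ arithmetic operations. For graphs with $O(p)$ edges and polynomial $\kappa$, polylogarithmically many observations and nearly cubic time therefore give vanishing loss per variable.

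Two lower bounds complement this result. Estimators that obey the zero pattern, such as maximum likelihood, can need order $\sqrt p$ observations. If the variables are observed with noise, as in a random effects model, exhaustive search still attains the rate $m/n$ up to logarithms. But for quasi-polynomial $\kappa$ no polynomial-time estimator attains $m/n^\gamma$ for any fixed $\gamma>0$, provided that detection in Gaussian graph matching is hard at slowly vanishing correlation.
\end{abstract}

\noindent\textbf{keywords}\\
covariance selection, Graphical Lasso, condition number, score matching, positive definite matrices, random effects

\section{Introduction}
\paragraph{Problem Description}
Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d.\ with mean zero and covariance $\Sigma$. We judge a positive definite estimate $\Omega$ of the precision matrix $\Sigma^{-1}$ by
\begin{equation}\label{loss}
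\ell(\Sigma,\Omega)=\tr(\Sigma\Omega)-\log\det(\Sigma\Omega)-p .
\end{equation}
This is the excess value, on future data, of the likelihood term in the Graphical Lasso \citep{FHT}. It equals twice the Kullback--Leibler divergence from $N(0,\Sigma)$ to $N(0,\Omega^{-1})$.

In covariance selection \citep{Dem}, $\Sigma^{-1}$ vanishes outside the diagonal and the edges of a given graph $G$. More generally, we let it belong to a given linear space $\LL$ of symmetric matrices, of dimension $m$. For a graph, $m$ is $p$ plus the number of edges. After a change of scale we assume that, for a known $\kappa\ge2$,
\begin{equation}\label{cond}
\kappa^{-1}I\preceq\Sigma\preceq I .
\end{equation}
Counting parameters suggests a loss of order $m/n$. We ask whether an efficient algorithm can deliver this when $n\ll p$ and $\kappa$ is large.

\paragraph{Context and Background}
The standard risk bounds for sparse precision matrices treat $\kappa$ as a constant \citep{RBLZ,CLZ}. This excludes random walks, spatial fields with long range correlation, and nearly duplicated variables. Guarantees that tolerate large $\kappa$ exist for chordal graphs, for $n\gtrsim m$, and for weaker losses than (\ref{loss}). Section~\ref{sec:related} reviews them. They leave open the case of a general sparse graph with $n\ll p$.

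\paragraph{Motivation}
\citet{MA} argue that a covariance selection routine inside a larger statistical procedure has to return a sparse positive definite matrix together with its exact inverse. They aim at a total cost of about $p^3$, and they stop early because the goal is statistical accuracy. Their main example is a random effects model for recommendation \citep{AZM}. Their theory concerns convergence to the minimizer of the training criterion.

This paper asks which of their requirements are compatible with good performance on future data. On a given sparse graph, positive definiteness, an exact inverse and nearly cubic cost turn out to be compatible with it. Keeping the zeros of the graph is not. The passage to random effects meets a separate, computational obstacle.

\paragraph{Our Approach}
We do not maximize a likelihood. The equation $\Theta\Sigma=I$ is linear in $\Theta$, and we fit it by least squares after multiplying it on the left by a weight matrix $R$. Two difficulties arise.

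The first is that some directions carry more parameters than $n$ observations can determine. A vertex of degree larger than $n$ is the obvious example. Under ill-conditioning such directions need not be coordinate axes, and they depend on both $R$ and the unknown $\Sigma$. We describe them by a leverage matrix and remove their weight by a monotone fixed point iteration. The leverage matrix has trace at most $m$, so only about $m/n$ directions are given up.

The second is that a good $R$ is a square root of $\Sigma$. We build one from below in $O(\log\kappa)$ rounds. The output is essentially the product $\wT R'R\wT$, where $\wT$ is the last least squares fit.

\paragraph{Contributions}
Theorem~\ref{thm:main}, our main result, gives loss $(m/n)\polylog(np\kappa)$ for every given $\LL$, once $n$ exceeds a polylogarithmic threshold. It covers non-Gaussian data with Hanson--Wright concentration and allows mild misspecification. To our knowledge this is the first polynomial-time estimator of a precision matrix with such a guarantee on general graphs.

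Theorem~\ref{thm:proper} exhibits a sparse graph on which every estimator supported on the graph needs order $\sqrt p$ observations, where ours needs $\polylog(p)$. Theorem~\ref{thm:noise} shows, under a hardness hypothesis for graph matching, that observation noise rules out any comparable polynomial-time guarantee.

\section{Algorithmic Framework}\label{sec:alg}
\paragraph{Notations}
A prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_i(\cdot)$ for singular values in decreasing order. Scalar functions act on symmetric matrices through their eigenvalues. Let $A_1,\dots,A_m$ be a Frobenius-orthonormal basis of $\LL$. For a failure probability $\delta\in(0,1)$ and a large constant $C_0$, put
\begin{gather*}
\Lambda=\log\frac{3np\kappa}{\delta},\qquad T=1+\lceil\log_2\kappa\rceil,\qquad n_0=\Big\lfloor\frac n{2T}\Big\rfloor,\\
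\tau=\frac{n_0}{C_0\Lambda^4},\qquad \eta=\frac1{5\Lambda},\qquad \epsilon=\frac1{np\kappa^2}.
\end{gather*}
The data are split into $2T$ batches of size $n_0$. The sample covariance of a batch is $S=\avg_t x_tx_t'$.

\paragraph{Description of the Algorithm}
Given $R$ and $S$, the basic fit is
\begin{equation}\label{ls}
\wT=\argmin_{\Theta\in\LL}\ \tr(R\Theta S\Theta R')-2\tr(R\Theta R')+\epsilon\|\Theta\|_F^2 .
\end{equation}
When $S=\Sigma$, the first two terms equal $\|R(\Theta-\Sigma^{-1})\Sigma^{1/2}\|_F^2$ up to an additive constant.

For $M\succeq0$ define the $m\times m$ matrix of the normal equations and the $p\times p$ \emph{leverage matrix} by
\begin{align*}
H(R,M)_{ab}&=\tr(RA_aMA_bR')+\epsilon\,1\{a=b\},\\
J(R,M)&=\sum_{a,b}\big(H(R,M)^{-1}\big)_{ab}\,RA_aMA_bR'.
\end{align*}
Then $J\succeq0$ and $\tr J=\tr\big(H^{-1}(H-\epsilon I)\big)\le m$. For a graph with $R=M=I$ and $\epsilon=0$, the matrix $J$ is diagonal with entries $1+\deg(i)/2$. Its eigenvalues thus play the role of degrees.

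To lower the large eigenvalues of $J$ we replace $R$ by $D^{-1/2}R$ for a suitable $D\succeq I$. With $R$ fixed, set
\[
Q_M(D)=D^{1/2}J(D^{-1/2}R,M)D^{1/2},\qquad
\Phi_M(D)=\big(I+Q_M(D)/\tau\big)^{1-\eta}.
\]
Algorithm~\ref{alg:bal} computes $D$. The whole procedure is Algorithm~\ref{alg:main}, which we call the \textbf{BA}lanced \textbf{S}andwich \textbf{E}stimator for \textbf{C}ovariance \textbf{S}election (\base).

\begin{algorithm}[ht]
\caption{Inner Balancing Iteration}\label{alg:bal}
Inputs: $R,S$. Start from $D=I$, repeat $D\leftarrow\Phi_S(D)$ a total of $\lceil5\Lambda\log(10\Lambda)\rceil$ times, and return $D$.
\end{algorithm}

\begin{algorithm}[ht]
\caption{\base}\label{alg:main}
Initialization: $R=\kappa^{-1/2}I$. Perform $T$ rounds of Steps 1--3.
\begin{enumerate}
\item \emph{Balance.} Run Algorithm~\ref{alg:bal} on a fresh batch and set $R\leftarrow D^{-1/2}R$.
\item \emph{Fit.} Solve (\ref{ls}) on another fresh batch.
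\item \emph{Rescale.} Set $P=\max(R\wT R',\frac1{16})$ and $R\leftarrow P^{-1/2}R$.
\end{enumerate}
Output: $\wO=\wT R'R\wT+(np)^{-1}I$.
\end{algorithm}

\subsection{Important Properties of \base}
Whatever the data, $R$ stays invertible and $\wO\succ0$, even if $\wT$ is indefinite. Balancing also has two properties that need no probabilistic assumption.

\begin{lemma}\label{lem:det}
(a) If $0\prec D\preceq t\widetilde D$ with $t\ge1$, then $Q_M(D)\preceq tQ_M(\widetilde D)$ and $\Phi_M(D)\preceq t^{1-\eta}\Phi_M(\widetilde D)$.

(b) Each iterate $D$ of Algorithm~\ref{alg:bal} satisfies $D\succeq I$ and has at most $2m/\tau$ eigenvalues above $2$.
\end{lemma}
\begin{proof}
(a) Since $D^{-1}\succeq\widetilde D^{-1}/t$, we have $H(D^{-1/2}R,M)\succeq H(\widetilde D^{-1/2}R,M)/t$. Invert this inequality and apply the order-preserving linear map $Y\mapsto\sum_{a,b}Y_{ab}RA_aMA_bR'$. This gives the first claim. The second follows because $x\mapsto x^{1-\eta}$ is operator monotone.

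(b) We have $\Phi_S(I)\succeq I$, so the iterates increase, by (a) with $t=1$. Hence $I\preceq D\preceq\Phi_S(D)\preceq I+Q_S(D)/\tau$, and
\[
\tr(I-D^{-1})\le\tr\big(D^{-1}Q_S(D)\big)/\tau\le m/\tau .
\]
Each eigenvalue above $2$ contributes more than $1/2$ to the left side.
\end{proof}

\section{Risk analysis}
We assume that $g=\Sigma^{-1/2}x$ satisfies, for some $K\ge1$,
\begin{equation}\label{hw}
\log\E\exp(g'Ag-\tr A)\le K\|A\|_F^2\quad\text{for all symmetric $A$ with }\|A\|_2\le1/K .
\end{equation}
This is the Hanson--Wright inequality. Gaussian data satisfy it with $K=4$. It also holds when $g$ is a rotation of a vector with independent sub-Gaussian coordinates \citep{RV}, or has the convex concentration property \citep{Ada}. Constants $C,C_0,C_1$ may depend on $K$ and on nothing else.

\begin{theorem}[Risk of \base]\label{thm:main}
Assume (\ref{cond}), (\ref{hw}) and $n\ge C\Lambda^5$.
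\begin{enumerate}
\item[(a)] If $\Sigma^{-1}\in\LL$, then with probability at least $1-\delta$,
\[
\ell(\Sigma,\wO)\le C\Lambda^7\,\frac mn .
\]
\item[(b)] More generally, suppose that $\Theta^\circ\in\LL$ and that $\Delta=\Sigma^{1/2}\Theta^\circ\Sigma^{1/2}-I$ satisfies $\|\Delta\|_2\le1/32$. Then with probability at least $1-\delta$,
\[
\ell(\Sigma,\wO)\le C\Lambda^2\|\Delta\|_F^2+C\Lambda^7\,\frac mn .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For graphs with $O(p)$ edges the rate is optimal up to logarithms, since estimating $p$ independent variances already costs order $p/n$.

The graph can sometimes be learned first. Suppose that the data are Gaussian, that all degrees are at most $d\ge1$, and that every nonzero partial correlation is at least $\beta$ in absolute value. \citet{MVL} then recover the graph with probability $1-\delta$ from $C\beta^{-2}(d\log p+\log(1/\delta))$ observations, with no eigenvalue condition. Their method searches over $p^{O(d)}$ subsets. Splitting the sample gives the following.

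\begin{corollary}
Under these conditions and (\ref{cond}), let the graph be unknown and let $n\ge C(\beta^{-2}d\Lambda+\Lambda^5)$. Then loss $C\Lambda^7pd/n$ is attained with probability $1-2\delta$, in polynomial time for fixed $d$.
\end{corollary}

\section{The price of keeping the zeros}
The fit $\wT$ is supported on $G$, but $\wO$ is generally dense. Leaving the model cannot be avoided.

\begin{theorem}\label{thm:proper}
For each large $p$ there is a graph $G$ with at most $2p$ edges and the following property. Let an estimator use $n\le\sqrt p/3$ observations and always return a positive definite matrix supported on $G$. Then there is a Gaussian model on $G$, satisfying (\ref{cond}) with $\kappa=p^9$, under which its loss is at least $\frac12p\log p$ with probability $1-o(1)$.
\end{theorem}

The example is a random walk with a random drift; see Appendix~\ref{app:proper}. The constant estimator $I$ has loss at most $9p\log p$. So on this graph maximum likelihood, with any penalty or stopping rule, gains at most a constant factor over ignoring the data. By Theorem~\ref{thm:main}, \base\ has loss $o(p)$ with $n=\lceil\log^8p\rceil$.

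\begin{remark}\rm
The ordinary Graphical Lasso, with penalty $\lambda\sum_{ij}|\theta_{ij}|$, may use edges outside $G$. It can still fail for every $\lambda>0$. Let $\Sigma$ consist of $I_{p/2}$ and $p/4$ correlation matrices of order two, each with determinant $p^{-12}$. Let $n\le p/4$. The optimality conditions give $\tr\Theta_\lambda\le p/\lambda$ and $\|\Theta_\lambda^{-1}-S\|_2\le p\lambda$.

If $\lambda\ge p^{-2}$, then $\log\det\Theta_\lambda\le2p\log p$, so $\ell\ge p(\log p-1)$. If $\lambda<p^{-2}$, note that $S$ vanishes on a subspace of the first block of dimension $p/4$. There $v'\Theta_\lambda v\ge p|v|^2$, so $\ell\ge\frac p4(p-1-\log p)$.
\end{remark}

\section{Computational Complexity}
We count exact arithmetic operations and charge $O(p^3)$ for a symmetric eigendecomposition. The batch covariances cost $O(np^2)$.

For a graph, each $A_a$ has at most two nonzero entries. Once $R'D^{-1}R$ is known, forming $H$ and the sum $\sum_{a,b}(H^{-1})_{ab}A_aSA_b$ takes $O(m^2)$ operations, apart from one inversion of order $m\ge p$. Each balancing step, fit and rescaling therefore costs $O(m^3)$. The total is
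\[
O\big(np^2+m^3\Lambda^2\log\Lambda\big),
\]
including the inversion of $\wO$. With $O(p)$ edges and $n\le p$, this matches $O(\Lambda^2\log\Lambda)$ sweeps of the row-by-row method of \citet{MA}. For a general $\LL$ the cost is polynomial in $n$, $p$ and $\Lambda$.

\section{Related work}\label{sec:related}
The closest guarantee is that of \citet{Ver}. He proves Kullback--Leibler bounds for sparse Cholesky factors, with leading terms free of the condition number. This covers chordal graphs. Other graphs must pay for the fill-in, which can be of order $p^2$ at bounded degree.

\citet{DMR} obtain the total variation rate $\min\{1,\sqrt{m/n}\}$ on every graph, which is informative when $n\gtrsim m$. Description length bounds \citep{BC,CB} apply for small $n$, but in Hellinger or Bhattacharyya divergence. The latter grows logarithmically in an overestimated precision, whereas (\ref{loss}) grows linearly. The mixtures of \citet{YB} do control Kullback--Leibler risk, but they are not Gaussian and do not supply a precision matrix. \citet{MVL} and \citet{KKMM} learn the graph without a condition number bound. \citet{FORW} give condition-free bounds for Kronecker product models.

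Several ingredients come from earlier work. With $R=I$ and $\epsilon=0$, (\ref{ls}) is score matching \citep{Hyv}, studied for linear concentration models by \citet{FL}. Balancing is a matrix version of the leverage-reducing weights of \citet{CLM}. Its contraction argument follows the computation of Lewis weights by \citet{CP}. Rescaling over $O(\log\kappa)$ rounds is in the spirit of \citet{KLSU}. The example behind Theorem~\ref{thm:proper} is related to the analysis of cycles by \citet{Buhl}. Matrices that look random but can be applied quickly, which we use next, appear in \citet{VZ}.

\section{Application: Random Effects Observed with Noise}
Consider the simplest model of the kind that motivated \citet{MA}:
\begin{equation}\label{re}
y=\phi+e,\qquad \phi\sim N(0,\Theta^{-1}),\qquad e\sim N(0,I).
\end{equation}
Here $\phi$ and $e$ are independent, $\Theta$ is supported on a given graph, and $I\preceq\Theta\preceq\kappa I$. We observe $n$ copies of $y$ and incur the loss $\ell(\Theta^{-1}+I,\wO)$.

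Statistically this problem is benign. The covariance of $y$ has eigenvalues in $[1,2]$, where (\ref{loss}) and the Bhattacharyya divergence agree up to constants. Maximum likelihood over a grid of $e^{O(m\Lambda)}$ models therefore has expected loss $O(m\Lambda/n)$, by the resolvability bound \citep[inequality (3)]{CB}. The question is whether penalized EM, or any other method, can do as well in polynomial time.

Let $X,Z$ be independent symmetric $k\times k$ matrices with zero diagonal and i.i.d.\ standard normal entries above it. Let $\Pi$ be an independent uniform permutation matrix. Detection in graph matching is the problem of testing, from $(X,Y)$, the null $Y=Z$ against the alternative $Y=\rho\,\Pi X\Pi'+\sqrt{1-\rho^2}\,Z$.

\begin{hyp}
There is a sequence $\rho=\rho_k\to0$ with $\rho_k=k^{-o(1)}$ for which no randomized polynomial-time test has size tending to zero and power at least $1/2$ for all large $k$.
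\end{hyp}

Algorithms here are given $\rho$ and may use real arithmetic and Gaussian sampling. The hypothesis is unproved. Exhaustive search succeeds at far smaller $\rho$ \citep{WXY}, and polynomial-time matching is possible for constant $\rho$ \citep{DL}. The evidence for hardness at vanishing $\rho$ is the low-degree lower bound of \citet{DDL} for the Erd\H os--R\'enyi version.

\begin{theorem}\label{thm:noise}
Assume Hypothesis GM and fix $\gamma\in(0,1)$. There are $c_\gamma>0$, an explicit sequence of graphs with at most $3p$ edges, and sample sizes $n\ge p^{c_\gamma}$ for which the following holds with $\kappa=\exp(\log^4p)$. No randomized polynomial-time estimator has loss at most $m/n^\gamma$, with probability at least $2/3$, in every model (\ref{re}) on all large graphs of the sequence.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. On the same graphs and with the same $n$ and $\kappa$, direct observation of $\phi$ gives loss $m/n^{1-o(1)}$ in nearly cubic time.

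\section{Conclusion and Remarks}
On a given graph, ill-conditioning costs only logarithmic factors in both accuracy and time, provided that the estimate may leave the model. The method uses only linear solves and eigendecompositions.

The results have limits. The factor $\Lambda^7$ is unlikely to be sharp, and we make no claim about the practical performance of our parameter choices. For an unknown graph we need bounded degree and a lower bound on the partial correlations. We do not know whether a few additional edges suffice to make the output sparse at the same rate.

\appendix
\section{APPENDIX: Proofs and Technical Details}
\subsection{Theorem \ref{thm:main}: Set up and Proof}\label{app:main}
Part (a) is the case $\Delta=0$ of part (b), so we prove (b). Note that $\Lambda>1$, $T\le2\Lambda$ and $m\le p^2$. The assumption on $n$ gives $\tau\ge n/(8C_0\Lambda^5)\ge1$. We use three standard results.
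\begin{itemize}
\item[(T1)] A centered Gaussian $p\times m$ matrix $Z$ satisfies $\E\|Z\|_2\le\sqrt{2v\log(p+m)}$, where $v=\max(\|\E ZZ'\|_2,\|\E Z'Z\|_2)$ \citep[Theorem 4.1.1]{Tro}.
\item[(T2)] (Talagrand's comparison theorem.) Suppose that $v'g$ has sub-Gaussian norm at most $L|v|$ for all $v$. Let $\mathcal V$ be a subset of the unit ball that contains $0$ and has Gaussian width $w$. Then $\sup_{v\in\mathcal V}v'g\le CL(w+s)$ with probability at least $1-2e^{-s^2}$ \citep[Theorem 4.1]{LMPV}.
\item[(T3)] (Matrix Bernstein.) Let $Y_1,\dots,Y_{n_0}$ be i.i.d.\ of order $d$, with $0\preceq Y_t\preceq\varrho I$ and $\|\E Y_t\|_2\le\mu$. Then $\|\avg Y_t-\E Y_1\|_2\le C(\sqrt{\varrho\mu s/n_0}+\varrho s/n_0)$ with probability at least $1-2de^{-s}$ \citep[Theorem 6.1.1]{Tro}.
\end{itemize}

\paragraph{A normalized basis}
Fix $R$ and put
\[
\widetilde A_a=\sum_b\big(H(R,\Sigma)^{-1/2}\big)_{ab}A_b,\qquad B_a=R\widetilde A_a\Sigma^{1/2}.
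\]
The pairs $(B_a,\sqrt\epsilon\widetilde A_a)$ are orthonormal. In particular $\|\sum_ac_aB_a\|_F\le|c|$.

For a batch independent of $R$, let $g_t=\Sigma^{-1/2}x_t$ and $Z_t=[B_1g_t,\dots,B_mg_t]$. Write $\widetilde H$ for $H(R,S)$ expressed in the new basis. Then $\E Z_t'Z_t\preceq I$, and
\begin{equation}\label{basis}
\begin{gathered}
\widetilde H=I+\avg Z_t'Z_t-\E Z_1'Z_1,\qquad J(R,S)=\avg Z_t\widetilde H^{-1}Z_t',\\
J(R,\Sigma)=\sum_aB_aB_a'=\E Z_1Z_1'.
\end{gathered}
\end{equation}

\begin{lemma}[Small leverage implies concentration]\label{lem:conc}
Suppose that $J(R,\Sigma)\preceq21\tau I$. Then with probability at least $1-e^{-4\Lambda}$,
\[
\|\widetilde H-I\|_2\le\eta/100,\qquad \|\avg Z_tZ_t'-J(R,\Sigma)\|_2\le\eta\tau/100 .
\]
\end{lemma}
\begin{proof}
Taking $A=vv'/K$ with $|v|=1$ in (\ref{hw}) shows that $g$ is sub-Gaussian. We have $\|Z_t\|_2=\sup_{v\in\mathcal V}v'g_t$, where
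\[
\mathcal V=\Big\{\sum_ac_aB_a'z:\ |c|\le1,\ |z|\le1\Big\}.
\]
This set lies in the unit ball. By (T1), its Gaussian width is at most $\sqrt{42\tau\log(p+m)}$. By (T2), $\|Z_t\|_2\le C(\sqrt{\tau\Lambda}+s)$ with probability at least $1-2e^{-s^2}$.

Since $1\le\tau\le e^\Lambda$, there is $C_1$, not depending on $C_0$, such that $\varrho=C_1\tau\Lambda$ satisfies
\[
\Pr(\|Z_t\|_2^2>\varrho)+\E\big[\|Z_t\|_2^2\,1\{\|Z_t\|_2^2>\varrho\}\big]\le e^{-10\Lambda}.
\]
Replace $Z_t$ by zero when $\|Z_t\|_2^2>\varrho$. This changes the batch with probability at most $e^{-9\Lambda}$. It changes the means of $Z_t'Z_t$ and $Z_tZ_t'$ by at most $e^{-10\Lambda}\le\eta/200$.

Apply (T3) with $s=10\Lambda$, to $Z_t'Z_t$ with $\mu=1$ and to $Z_tZ_t'$ with $\mu=21\tau$. Because $\varrho s/n_0=10C_1/(C_0\Lambda^2)$, the deviations are at most $C/(\sqrt{C_0}\Lambda)$ and $C\sqrt\tau/(\sqrt{C_0}\Lambda)$. Taking $C_0$ large completes the proof.
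\end{proof}

\paragraph{The balancing step}
The iterates of Algorithm~\ref{alg:bal} depend on the data, and the early ones may have large leverage. Lemma~\ref{lem:conc} cannot be applied to them. Thanks to the contraction, it is enough to apply it at one deterministic point.

\begin{lemma}\label{lem:bal}
Let $R$ be fixed, with $\|R\|_2\le10p$. With probability at least $1-e^{-4\Lambda}$, the output of Algorithm~\ref{alg:bal} satisfies $J(D^{-1/2}R,\Sigma)\preceq21\tau I$.
\end{lemma}
\begin{proof}
Let $d(D,\widetilde D)$ be the least $s\ge0$ with $e^{-s}\widetilde D\preceq D\preceq e^s\widetilde D$. This is the Thompson metric. By Lemma~\ref{lem:det}(a), each $\Phi_M$ contracts it by the factor $1-\eta$.

Since $H\succeq\epsilon I$, every $D\succ0$ satisfies
\[
\|Q_\Sigma(D)\|_2\le\epsilon^{-1}\sum_a\|RA_a\Sigma^{1/2}\|_F^2\le100np^5\kappa^2\le e^{5\Lambda}-1 .
\]
The iterates of $\Phi_\Sigma$ from $I$ therefore increase to a fixed point $D_*$, with $I\preceq D_*\preceq e^{5\Lambda}I$. Put $F_*=I+Q_\Sigma(D_*)/\tau$. Then $D_*=F_*^{1-\eta}$ and $I\preceq F_*^\eta\preceq eI$, so
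\begin{equation}\label{fix}
D_*\preceq F_*\preceq eD_*,\qquad Q_\Sigma(D_*)\preceq e\tau D_* .
\end{equation}

Thus $R_*=D_*^{-1/2}R$ does not depend on the batch, and $J(R_*,\Sigma)\preceq e\tau I$. On the event of Lemma~\ref{lem:conc} for $R_*$, we have $\|\widetilde H^{-1}-I\|_2\le\eta/99$ and $\|\avg Z_tZ_t'\|_2\le3\tau$. By (\ref{basis}),
\[
\|J(R_*,S)-J(R_*,\Sigma)\|_2\le\frac{3\eta\tau}{99}+\frac{\eta\tau}{100}\le\frac{\eta\tau}{20}.
\]
Multiply on both sides by $D_*^{1/2}$ and use $D_*\preceq F_*$. This places $I+Q_S(D_*)/\tau$ between $(1-\eta/20)F_*$ and $(1+\eta/20)F_*$. Hence $d(\Phi_S(D_*),D_*)\le\eta/2$.

The iterates $D_j$ of Algorithm~\ref{alg:bal} now satisfy
\[
d(D_{j+1},D_*)\le(1-\eta)\,d(D_j,D_*)+\eta/2 .
\]
So $d(D_j,D_*)\le5\Lambda e^{-\eta j}+1/2$, which is at most $1$ at termination. Lemma~\ref{lem:det}(a) and (\ref{fix}) give
\[
Q_\Sigma(D)\preceq eQ_\Sigma(D_*)\preceq e^2\tau D_*\preceq e^3\tau D,
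\]
and $e^3<21$.
\end{proof}

\paragraph{The fitting step}
For a square matrix $N$ let $\ex(N)=\big(\sum_i(\sigma_i(N)-1)_+^2\big)^{1/2}$. This is the Frobenius distance from $N$ to the unit ball of the spectral norm. Define
\[
N=R\Sigma^{-1/2},\qquad E=R(\wT-\Sigma^{-1})\Sigma^{1/2},\qquad u=3\|\Delta\|_F+\sqrt{m/\tau}.
\]

\begin{lemma}\label{lem:fit}
Let $R$ be fixed, with $J(R,\Sigma)\preceq21\tau I$. With probability at least $1-2e^{-4\Lambda}$, the solution of (\ref{ls}) satisfies $\|E\|_F\le u+\ex(N)/8$.
\end{lemma}
\begin{proof}
Let $c$ be the coordinate vector of $\wT-\Theta^\circ$ in the basis $\widetilde A_a$. Put $N^\circ=R\Theta^\circ\Sigma^{1/2}=N(I+\Delta)$. Since $\tr(R\widetilde A_aR')=\tr(B_a'N)$, the normal equations read $\widetilde Hc=-b-\xi$, where
\[
b_a=\tr(B_a'N\Delta)+\epsilon\tr(\widetilde A_a\Theta^\circ),\qquad
\xi_a=\avg_t\,g_t'B_a'N^\circ g_t-\tr(B_a'N^\circ).
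\]
Bessel's inequality and $\|\Theta^\circ\|_F\le2\kappa\sqrt p$ give $|b|\le\|N\Delta\|_F+2/\sqrt n$.

Apply (\ref{hw}) to the symmetric part of $\pm B_a'N^\circ$, scaled to have Frobenius norm $\sqrt{\Lambda/n_0}\le1/K$. By Chernoff's bound and a union bound, with probability at least $1-e^{-4\Lambda}$,
\[
|\xi_a|\le(K+10)\sqrt{\Lambda/n_0}\,\|B_a'N^\circ\|_F\quad\text{for all }a.
\]
Also $\|B_a'N^\circ\|_F\le2\|B_a'N\|_F$. Write $N$ as a contraction plus a matrix of Frobenius norm $\ex(N)$. This gives
\begin{gather*}
\Big(\sum_a\|B_a'N\|_F^2\Big)^{1/2}=\|J(R,\Sigma)^{1/2}N\|_F\le\sqrt m+\sqrt{21\tau}\,\ex(N),\\
\|N\Delta\|_F\le\|\Delta\|_F+\ex(N)/32 .
\end{gather*}
Since $\Lambda/n_0\le1/(C_0\tau)$, a large $C_0$ ensures
\[
2|\xi|\le\tfrac1{32}\big(\sqrt{m/\tau}+\ex(N)\big),\qquad 4/\sqrt n\le\tfrac12\sqrt{m/\tau}.
\]

On the event of Lemma~\ref{lem:conc} we have $|c|\le2(|b|+|\xi|)$. Finally $E=\sum_ac_aB_a+N\Delta$, so
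\[
\|E\|_F\le3\|N\Delta\|_F+4/\sqrt n+2|\xi|\le u+\ex(N)/8.\qedhere
\]
\end{proof}

\paragraph{The rescaling step}
The error $E$ need not be small in spectral norm. The next lemma shows that it nevertheless affects few directions. Write $X\preceq_rY$ if $X\preceq Y+Y_1$ for some $Y_1\succeq0$ of rank at most $r$.

\begin{lemma}\label{lem:scale}
Let $N$ be invertible, let $EN'$ be symmetric, and let $\|E\|_F\le s$. Put $M=NN'+EN'$ and $P=\max(M,\frac1{16})$. Then:
\begin{enumerate}
\item[(a)] $\ex(P^{-1/2}N)\le4s$;
\item[(b)] $P\preceq_{20s^2}\frac54NN'+\frac3{16}I$;
\item[(c)] if at most $r$ eigenvalues of $NN'$ are below $1/6$, then $V=P^{-1/2}(N+E)$ satisfies $\sum_i(\sigma_i(V)-1)^2\le2r+48s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry of $EN'$ and by expanding $(N/2\pm E)(N/2\pm E)'\succeq0$,
\begin{gather}
M=(N+E/2)(N+E/2)'-\tfrac14EE',\label{sq}\\
\tfrac34NN'-EE'\preceq M\preceq\tfrac54NN'+EE'.\label{sand}
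\end{gather}
Also $EE'\preceq_{16s^2}\frac1{16}I$.

(a) Let $\widetilde E=P^{-1/2}E/2$ and $\widetilde N=P^{-1/2}N+\widetilde E$. Since $\|P^{-1/2}\|_2\le4$, we have $\|\widetilde E\|_F\le2s$. By (\ref{sq}),
\begin{equation}\label{nt}
\widetilde N\widetilde N'=P^{-1/2}MP^{-1/2}+\widetilde E\widetilde E'\preceq I+\widetilde E\widetilde E'.
\end{equation}
Thus $\sigma_i(\widetilde N)\le1+\sigma_i(\widetilde E)$, so $\ex(\widetilde N)\le2s$ and $\ex(P^{-1/2}N)\le4s$.

(b) By (\ref{sq}), $M\succeq-EE'/4$, so at most $4s^2$ eigenvalues of $M$ are below $-1/16$. Every other eigenvalue $\mu$ has $\max(\mu,\frac1{16})\le\mu+\frac18$. Hence $P\preceq_{4s^2}M+\frac18I$. Now use the upper bound in (\ref{sand}).

(c) By the lower bound in (\ref{sand}), at most $r+16s^2$ eigenvalues of $M$ are below $\frac18-\frac1{16}=\frac1{16}$. All the others give eigenvalue $1$ of $P^{-1/2}MP^{-1/2}$. By the equality in (\ref{nt}), at most $r+16s^2$ singular values of $\widetilde N$ are below $1$. Together with $\ex(\widetilde N)\le2s$, this gives $\sum_i(\sigma_i(\widetilde N)-1)^2\le r+20s^2$.

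This sum is the squared Frobenius distance from $\widetilde N$ to the orthogonal group. The claim follows from $V=\widetilde N+\widetilde E$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
We first show by induction that $\ex(N)\le8u$ at the start of each round, and that $\|E\|_F\le2u$ in each fit. Initially $\ex(N)=0$.

Suppose that $\ex(N)\le8u$. Since $u\le3\sqrt p/32+p$, we have $\|R\|_2\le\|N\|_2\le1+8u\le10p$. So Lemma~\ref{lem:bal} applies, conditionally on the earlier batches. Step 1 multiplies $N$ by the contraction $D^{-1/2}$, which cannot increase $\ex(N)$. Lemma~\ref{lem:fit} then gives $\|E\|_F\le2u$.

In Step 3, $EN'=R(\wT-\Sigma^{-1})R'$ is symmetric and $R\wT R'=NN'+EN'$. Lemma~\ref{lem:scale}(a) with $s=2u$ restores $\ex(N)\le8u$. The total failure probability is at most $3Te^{-4\Lambda}\le\delta$.

Next we follow the small singular values of $N$ through $\Gamma=(N'N)^{-1}$. Let $\Gamma_j$ be its value after $j$ rounds, so that $\Gamma_0=\kappa\Sigma\preceq\kappa I$. By Lemma~\ref{lem:det}(b), Step 1 replaces $\Gamma$ by
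\[
N^{-1}D(N')^{-1}\preceq_{2u^2}2\Gamma .
\]
By Lemma~\ref{lem:scale}(b), Step 3 replaces the resulting $\Gamma$ by
\[
N^{-1}P(N')^{-1}\preceq_{80u^2}\tfrac54I+\tfrac3{16}\Gamma .
\]
Therefore $\Gamma_{j+1}\preceq_{82u^2}\frac54I+\frac38\Gamma_j$, and
\[
\Gamma_j\preceq_{82ju^2}\big(2+(3/8)^j\kappa\big)I .
\]
For $j=T-1$ the scalar is at most $3$. So after Step 1 of the last round, $\Gamma\preceq_{82Tu^2}6I$. Lemma~\ref{lem:scale}(c) applies with $r=82Tu^2$. With the final $R$ we have $V=R\wT\Sigma^{1/2}$, and its singular values satisfy $\sum_i(\sigma_i-1)^2\le CTu^2$.

Finally, $\Sigma^{1/2}\wO\Sigma^{1/2}=V'V+\Sigma/(np)$. By (\ref{cond}),
\[
\ell(\Sigma,\wO)\le\frac1n+\sum_i\Big[\sigma_i^2-1-\log\Big(\sigma_i^2+\frac1{np\kappa}\Big)\Big].
\]
If $\sigma_i\ge1/2$, the bracket is at most $3(\sigma_i-1)^2$. Otherwise it is at most $\Lambda\le4\Lambda(\sigma_i-1)^2$. Hence $\ell\le1/n+C\Lambda Tu^2$. The theorem follows from $T\le2\Lambda$ and $u^2\le18\|\Delta\|_F^2+16C_0\Lambda^5m/n$. \qed

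\subsection{Proof of Theorem \ref{thm:proper}}\label{app:proper}
Let $r=\lfloor\sqrt p\rfloor$ and $h=p-r-1$. For a unit vector $\beta\in\mathbb R^r$, take independent $z\sim N(0,I_r)$, $w_0\sim N(0,4h^2p^2)$ and $\zeta_j\sim N(0,1)$. Set
\[
w_j=w_{j-1}+4p\,\beta'z+\zeta_j,\qquad j=1,\dots,h .
\]
The cross terms telescope, so the precision matrix of $(z,w)$ has quadratic form
\[
|z|^2+\frac{w_0^2}{4h^2p^2}+\sum_j(w_j-w_{j-1})^2-8p(\beta'z)(w_h-w_0)+16p^2h(\beta'z)^2 .
\]
Let $G$ consist of the path on $w$, a clique on $z$, and all edges from $z$ to $w_0$ and $w_h$. It has at most $2p$ edges. The covariance has trace at most $22p^5$, and the precision has trace at most $19p^3$. A common rescaling therefore gives (\ref{cond}) with $\kappa=p^9$ for large $p$.

Under an estimate supported on $G$, the vector $w$ is a Markov chain given $z$. The conditional law of $w_j$ given $z,w_0,\dots,w_{j-1}$ has the form $N\big((1-c_j)w_{j-1}+b_j'z,\ v_j\big)$. The mean squared error of this conditional mean is
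\[
e_j\ge4h^2p^2c_j^2+\big|4p\big(1+(j-1)c_j\big)\beta-b_j\big|^2 .
\]
The chain rule for Kullback--Leibler divergence gives
\[
\ell\ge\sum_j\Big[\log v_j+\frac{1+e_j}{v_j}-1\Big]\ge\sum_j\log(1+e_j).
\]
If $|c_j|\ge1/(2h)$, then $e_j\ge p^2$. Otherwise $e_j\ge4p^2|\beta-\tilde b_j|^2$, for a vector $\tilde b_j$ determined by the estimate.

Draw $\beta$ uniformly from the sphere. The likelihood depends on $\beta$ only through its projection on the span of the $n$ observed vectors $z$. Given the data and that projection, the remaining component $\beta_\perp$ has a uniform direction in dimension $r-n$. With probability $1-o(1)$ we have $|\beta_\perp|^2\ge1/2$, and the cosine of its angle with $\tilde b_j$ is $o(1)$. In that case $|\beta-\tilde b_j|\ge1/2$.

Thus $\Pr(e_j<p^2)=o(1)$, uniformly in $j$ and in the estimator. By Markov's inequality, with probability $1-o(1)$ at least $h/2$ indices have $e_j\ge p^2$. Then $\ell\ge h\log p\ge\frac12p\log p$. Averaging shows that the same holds for some fixed $\beta$. \qed

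\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Constants here may depend on $\gamma$. We take $n=k$. With probability $1-o(1)$, $\|X\|_2\le3\sqrt k$ and $\|X\|_F=(1+o(1))k$, and we work on this event.

\paragraph{A block model}
The exponent $\omega(1,1,t)$ of multiplying a $k\times k$ matrix by a $k\times k^t$ matrix satisfies $\omega(1,1,t)-t\to1$ as $t\to\infty$ \citep{LR}. So we can fix an integer $t$ for which this product has a recursive bilinear algorithm of size $O(k^{t+1+\gamma/2})$ and depth $O(\log k)$. For permutation matrices $\Pi_1,\dots,\Pi_{k^t}$, put
\[
F_b=\frac{\rho}{6\sqrt k}\,\Pi_bX\Pi_b',\qquad
\mathcal F=\bigoplus_b\begin{pmatrix}0&F_b\\F_b&F_b^2\end{pmatrix}.
\]
Then $\|\mathcal F\|_2=O(\rho)$. Our target covariance for $y$ is $\Sigma_0=\frac32(I+\mathcal F)\oplus I$.

\paragraph{Realizing it on a sparse graph}
Let $q$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $O(\log k)$, with error at most $k^{-2t-4}$ on $[-\frac12,\frac12]$. We compute the map $v\mapsto2^{-1/2}q(3\mathcal F)v$ by a linear circuit in which every gate is a linear combination of at most two earlier gates.

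By Horner's rule this takes $O(\log k)$ multiplications by $\bigoplus_bF_b$. Each of them consists of one product of $X$ with a $k\times k^t$ matrix, preceded and followed by permutations within blocks. A permutation is realized by a fixed network of size $O(k\log k)$ and depth $O(\log k)$ \citep{Ben}.

The circuit has $p\le k^{t+1+\gamma/2+o(1)}$ gates, counting inputs. Its depth is $O(\log^2k)$ and its coefficients are $k^{O(1)}$. Only the coefficients depend on $X$ and the $\Pi_b$. If $M$ is the matrix of coefficients, then $\|(I-M)^{-1}\|_2\le\exp(O(\log^3k))$.

Give the inputs independent standard normal values. Add independent $N(0,\alpha^2)$ noise at every other gate. Let $\phi$ list the gate values, with all but the outputs multiplied by $\alpha$. Each gate contributes to the precision matrix $\Theta$ of $\phi$ only on itself and its two parents. So $\Theta$ is supported on a fixed graph with at most $3p$ edges, and $\|\Theta\|_2\le\alpha^{-4}\|I-M\|_2^2$.

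Take $\alpha=\exp(-C\log^3k)$ with $C$ large. Then
\[
\big\|\Theta^{-1}-\tfrac12(I+3\mathcal F)\oplus0\big\|_F=O(1/p).
\]
Thus $I\preceq\Theta\preceq\kappa I$ for large $k$, and $\|\Theta^{-1}+I-\Sigma_0\|_F=O(1/p)$. By Pinsker's inequality, $k$ observations from (\ref{re}) are within total variation $o(1)$ of $k$ observations from $N(0,\Sigma_0)$.

\paragraph{Simulating the data}
Under either hypothesis we may write $Y=\rho X^\circ+\sqrt{1-\rho^2}\,Z$. Here $X^\circ=\Pi X\Pi'$ under the alternative, and $X^\circ$ is an independent copy of $X$ under the null.

The noise has covariance at most $2I$ on $\mathbb R^{k\times k}$. Add independent Gaussian noise to make it exactly $2I$. Then add and subtract a further Gaussian matrix with covariance $2I$. This produces
\[
Y_\pm=\rho X^\circ+2G_\pm,
\]
where $G_+$ and $G_-$ are independent standard Gaussian matrices, independent of $(X,X^\circ)$.

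Draw a standard Gaussian $k\times k$ matrix $U$. With probability $1-o(1)$, $\|U\|_2\le3\sqrt k$; otherwise accept the null. Put
\[
U_1=\frac{Y_+U}{6\sqrt k}+\Xi,
\]
where the rows of $\Xi$ are independent $N(0,\,I-U'U/(9k))$. Then $U_1=FU$ plus independent standard Gaussian noise, with $F=\rho X^\circ/(6\sqrt k)$. Stack $U$ on $U_1$ and multiply by $\sqrt{3/2}$. Up to total variation $o(1)$, the columns are $k$ observations of one block of $\Sigma_0$ with coupling $F$.

Place this block at a uniformly random position. Generate the other blocks from $X$ with fresh uniform permutations, and fill the remaining coordinates with standard normals.

\paragraph{The test}
Suppose that an estimator contradicts the theorem. Run it on these data, stopping it at its time bound. Clip the eigenvalues of $\wO^{-1}$ to $[1,2]$ to obtain $\widehat\Sigma$. Let $\widehat F$ be the off-diagonal part of the chosen block of $\widehat\Sigma$, normalized to have Frobenius norm one. Reject the null if $\widehat F$ is defined and $\tr(\widehat F'Y_-)\ge\rho k/2$.

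Consider the alternative. Let $(s_i,a_i)$ be the eigenpairs of $\Theta^{-1}+I$, and $(\omega_j,b_j)$ those of $\wO$. Since $s_i\in[1,2]$,
\[
\ell=\sum_{i,j}(a_i'b_j)^2\big(s_i\omega_j-1-\log(s_i\omega_j)\big)\ge c\,\|\widehat\Sigma-\Theta^{-1}-I\|_F^2
\]
for an absolute $c>0$. So with probability at least $2/3-o(1)$,
\[
\|\widehat\Sigma-\Sigma_0\|_F^2=O(m/k^\gamma)\le k^{t+1-\gamma/2+o(1)}.
\]
Up to total variation $o(1)$, the chosen position is independent of the model and the data. By Markov's inequality, the squared error on that block is then at most $k^{1-\gamma/3}$, except with probability $o(1)$. This is $o(\|F\|_F^2)$, because $\|F\|_F^2=k^{1-o(1)}$. Hence $\tr(\widehat F'Y_-)=(1-o(1))\rho k+O_P(1)$, and the power is at least $2/3-o(1)$.

Under the null, $\widehat F$ depends on $X^\circ$ only through $Y_+$. Given $Y_+$, the matrix $X^\circ$ is Gaussian, with covariance at most $2I$ and mean of Frobenius norm $O_P(\rho k)$. Therefore $\tr(\widehat F'Y_-)=O_P(\rho^2k+1)=o_P(\rho k)$, and the size tends to zero. As $p\le k^{t+2}$ for large $k$, the test runs in polynomial time. This contradicts Hypothesis GM. \qed

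\end{document}
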